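# Relativizing No Free Lunch: When Efficiency on the Benchmark Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

The set-theoretic No Free Lunch theorem (NFL) says that search algorithms tie on a permutation closed set $F$, provided they exhaust the domain in the least possible number of steps on *every* function. We ask whether it is enough that they do so on the functions in $F$. For an infinite domain, it is enough for all closed $F$ if and only if the co-domain is smaller than the domain. For arbitrary co-domains we characterize the sets $F$ for which it is enough. Elsewhere there is a free lunch in worst-case asymptotic performance, whose size we determine for two natural classes on a countable domain. Free lunches obtained by different algorithms can be combined in one algorithm when the size of the domain is a regular or strong limit cardinal and bounds the number of algorithms. For a domain and co-domain of size $\aleph_\omega$, whether two of them can always be combined is independent of ZFC.

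**Keywords**

Black Box Search, No Free Lunch, Transfinite Search, Independence

## 1 Introduction

We examine the one hypothesis which NFL acquires in passing from finite to infinite domains. On a finite domain, all non-repeating algorithms perform equally well on a set $F$ of functions exactly when $F$ is closed under permutation (Wolpert and Macready, 1997; Schumacher et al., 2001). Rowe, Vose, and Wright (2009) carried this over to arbitrary domains for *efficient* algorithms, those which always sample the whole domain in the least possible ordinal number of steps. Their conclusion mentions only functions in $F$, but their hypothesis mentions all functions. One would expect that behavior on functions which are never presented is irrelevant, and that efficiency on $F$ is all that is needed.

That expectation is false. Let $F$ consist of the positive functions on $\mathbb N$ with sum 1, and regard values as costs which we would like to postpone. At step $n$, sample the least unsampled point if the unpaid cost exceeds $1/(n+1)$, and the second least otherwise. On every $f\in F$ this algorithm reaches each point in finitely many steps, and the unpaid cost exceeds $1/(n+1)$ infinitely often. No efficient algorithm can guarantee that, or any other rate, although $F$ is closed under permutation.

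The closest earlier work is Rowe et al. (2009), whose framework we adopt. Whitley and Rowe (2008) and Duéñez-Guzmán and Vose (2013) relativize finite NFL to particular algorithms or benchmarks, but on a finite domain every algorithm is efficient. Other work on infinite domains concerns priors and measurability (Auger and Teytaud, 2007; Alabert et al., 2015; Vose, 2015; Lockett and Miikkulainen, 2017). We know of no earlier study of how far the efficiency hypothesis can be weakened.

Section 2 fixes notation. Section 3 reduces the behavior of an algorithm to the number of points it holds back when fed a given sequence of values, and shows how to prescribe that number.

Section 4 contains two theorems. The first characterizes the sets $F$ for which efficiency on $F$ implies NFL. The second shows that all closed sets have this property exactly when the co-domain is smaller than the domain. The same threshold decides whether NFL extends to non-efficient algorithms which share a permutation invariant running time.

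Section 5 measures the free lunch. In the example above, the simple rule described there, with a suitable rate in place of $1/(n+1)$, is shown to be all that can be done. We then ask whether the guarantees of several algorithms can be met by a single one, which is where independence from ZFC appears.

All algorithms are deterministic, and we work in ZFC. The advantages we exhibit concern entire runs. By the Dominated NFL theorem of Rowe et al., they cannot be seen by stopping at any fixed step before the minimal running time.

## 2 Basic Definitions and Notation

The domain $\mathcal X$ is infinite, the co-domain $\mathcal Y$ is nonempty, and $\kappa$ is the least ordinal of cardinality $|\mathcal X|$. An ordinal is identified with the set of its predecessors. A *sequence* $s$ is a function whose domain $D(s)$, its *length*, is an ordinal. Its restriction to $\beta$ is $\pi_\beta(s)$. Thus $\mathcal Y^\kappa$ is the set of sequences of values having length $\kappa$.

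**Definition:** A *trace* is a sequence of pairs from $\mathcal X\times\mathcal Y$ with distinct first components. It is *total* if these components exhaust $\mathcal X$. A *search algorithm* $\mathcal A$ is given by an operator which assigns an unsampled point to each trace that is not total. To run $\mathcal A$ on $f\in\mathcal Y^{\mathcal X}$, start with the empty trace, repeatedly append $(x,f(x))$ for the assigned point $x$, and take unions at limit steps. The resulting total trace is $\mathcal A(f)$, and its sequence of values is the *performance sequence* $\mathcal A(f)_y$. Steps are numbered from 0.

**Definition:** The *running time* $D(\mathcal A(f))$ is at least $\kappa$. Algorithm $\mathcal A$ is *efficient on* $F\subset\mathcal Y^{\mathcal X}$ if its running time is $\kappa$ for each $f\in F$. It is *efficient* if it is efficient on $\mathcal Y^{\mathcal X}$.

**Definition:** For a bijection $\sigma:\mathcal X\to\mathcal X$, the function $\sigma f=f\circ\sigma^{-1}$ is a *permutation* of $f$. A set $F$ is *closed* if it contains all permutations of its members. The *row* of $\mathcal A$ on $F$ is
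$$R_F(\mathcal A)=\{\mathcal A(f)_y: f\in F\}.$$
A *performance measure* is a function of the row, and algorithms *perform equally well on* $F$ if their rows coincide.

Rowe et al. use multisets, but their Uniqueness Theorem says that $f\mapsto\mathcal A(f)_y$ is injective, so the definitions agree. Their NFL Theorem states that all efficient algorithms perform equally well on $F$ if and only if $F$ is closed.

**Definition:** The *replay* of a sequence $s$ by $\mathcal A$ is the trace obtained by answering the successive queries of $\mathcal A$ with $s(0),s(1),\dots$ until either $s$ or $\mathcal X$ is used up. The set $H_{\mathcal A}(s)$ of points left unsampled is the set *held* on $s$.

The replay of $s\in\mathcal Y^\kappa$ always uses up $s$. By induction on steps, a replay whose pairs all belong to $f$ is an initial segment of $\mathcal A(f)$. Conversely, each initial segment of $\mathcal A(f)$ is the replay of its own values.

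**Definition:** For a cardinal $k$, a function $f\in\mathcal Y^{\mathcal X}$ is a *$k$-extension* of $s$ if $s=f\circ e$ for some injection $e:D(s)\to\mathcal X$ whose range omits exactly $k$ points. Let
$$K_F(s)=\{k:\text{ some } f\in F \text{ is a $k$-extension of } s\}.$$

**Definition:** A set $C\subset\mathcal Y^\kappa$ is a *safety set* if each $s\in\mathcal Y^\kappa\setminus C$ has a proper initial segment which no member of $C$ extends.

These are the topologically closed sets for the initial segment topology. Since "closed" is taken, we borrow the term used by Alpern and Schneider (1985). Singletons are safety sets, and so are sets in which membership depends only on $\pi_\beta(s)$ for a fixed $\beta<\kappa$. Any intersection of safety sets is a safety set. The set $\{s\in\mathcal Y^\kappa:x\in H_{\mathcal A}(s)\}$ is one too, because the point sampled at step $\alpha$ depends only on $\pi_\alpha(s)$.

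## 3 Preliminary Results

**Lemma 1.** *Suppose the replay of $s$ by $\mathcal A$ uses up $s$ and holds $k$ points. If $h$ is a $k$-extension of $s$, then the replay is an initial segment of $\mathcal A(f)$ for some permutation $f$ of $h$. Also, any two 0-extensions of a sequence are permutations of each other.*

Proof: Let $x_\alpha$ be the points of the replay, and let $s=h\circ e$ where $e$ omits $k$ points. The map $x_\alpha\mapsto e(\alpha)$ extends to a bijection $\sigma$ of $\mathcal X$, because its domain and range both omit $k$ points. Then $f=h\circ\sigma$ satisfies $f(x_\alpha)=s(\alpha)$. For the second assertion, $f\circ e=h\circ e'$ with $e,e'$ bijective gives $f=h\circ e'\circ e^{-1}$. □

**Theorem (Replay).** *Let $F$ be closed.*

1. *$\mathcal A$ is efficient on $F$ if and only if no $s\in\mathcal Y^\kappa$ satisfies $0\ne|H_{\mathcal A}(s)|\in K_F(s)$.*
2. *A sequence $s\in\mathcal Y^\kappa$ lies in $R_F(\mathcal A)$ if and only if $H_{\mathcal A}(s)=\emptyset$ and $0\in K_F(s)$.*

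Proof: Let $s\in\mathcal Y^\kappa$ and $k=|H_{\mathcal A}(s)|$. If $s=\pi_\kappa(\mathcal A(f)_y)$ with $f\in F$, then $f$ is a $k$-extension of $s$, so $k\in K_F(s)$. Conversely, if $k\in K_F(s)$, then Lemma 1 and the closure of $F$ provide $f\in F$ with $s=\pi_\kappa(\mathcal A(f)_y)$. For any such $f$, the running time is $\kappa$ exactly when $k=0$. Both assertions follow. □

**Theorem (Holding).** *Let $(C_j)_{j\in J}$ be a family of safety sets, repetitions allowed, with $|J|\le\kappa$. There is an algorithm $\mathcal A$ such that, for all $s\in\mathcal Y^\kappa$,*
$$|H_{\mathcal A}(s)|=|\{j\in J: s\in C_j\}|.$$

Proof: Well-order $\mathcal X$ in type $\kappa$, and choose distinct points $p_j$ so that $\kappa$ other points remain. Given a sequence $t$ of length less than $\kappa$, call $p_j$ *blocked* if some member of $C_j$ extends $t$. Call every other point *free*. Having seen values $t$, the algorithm samples the least free unsampled point. One exists, since $\kappa$ points are always free. On traces of length at least $\kappa$, it samples the least unsampled point.

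Replay $s$. If $s\in C_j$, then $p_j$ is always blocked and so is held. Any other point $x$ is free from some step $\beta<\kappa$ onward, by the definition of a safety set. If $x$ were held, each of the $\kappa$ steps from $\beta$ onward would sample a new predecessor of $x$. But $x$ has fewer than $\kappa$ predecessors. Hence $H_{\mathcal A}(s)=\{p_j:s\in C_j\}$. □

**Lemma 2.** *If $|\mathcal Y|<\kappa$, then a 0-extension $f$ of a sequence $s$ is also a $k$-extension of $s$ for every cardinal $k\le\kappa$.*

Proof: There are fewer than $\kappa$ fibers $f^{-1}(y)$, so the finite ones cover fewer than $\kappa$ points and the infinite ones cover $\kappa$ points. Split each infinite fiber into two halves, each as large as the fiber. The first halves cover $\kappa$ points; let $H$ consist of $k$ of them. Removing $H$ changes the cardinality of no fiber, so there is a bijection $\iota:\mathcal X\to\mathcal X\setminus H$ with $f\circ\iota=f$. If $s=f\circ e$ with $e$ bijective, then $s=f\circ(\iota\circ e)$, and $\iota\circ e$ omits exactly $H$. □

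## 4 No Free Lunch

**Definition:** $F$ is *extensible* if, for each $s\in\mathcal Y^\kappa$ with $0\in K_F(s)$, the set $K_F(s)$ contains every cardinal $k\le\kappa$.

In words, the values of any member can be supplemented by any number $k\le\kappa$ of suitably chosen values without leaving $F$. The set of injections $\mathbb N\to\mathbb R$ is extensible. The set of bijections $\mathbb N\to\mathbb N$ is not.

**Theorem (Relative NFL).** *All algorithms which are efficient on $F$ perform equally well on $F$ if and only if $F$ is closed and extensible.*

Proof: Let $F$ be closed and extensible, and let $\mathcal A$ be efficient on $F$. If $s\in\mathcal Y^\kappa$ and $0\in K_F(s)$, then $|H_{\mathcal A}(s)|\in K_F(s)$, so $H_{\mathcal A}(s)=\emptyset$ by the Replay Theorem. The same theorem then gives
$$R_F(\mathcal A)=\{s\in\mathcal Y^\kappa:0\in K_F(s)\},$$
which does not depend on $\mathcal A$.

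Conversely, suppose all algorithms efficient on $F$ perform equally well. They include the efficient algorithms, so $F$ is closed by the NFL Theorem of Rowe et al. Suppose $s\in\mathcal Y^\kappa$ has $0\in K_F(s)$ and $k\notin K_F(s)$, where $0<k\le\kappa$. The Holding Theorem, applied to $k$ copies of $\{s\}$, gives an algorithm which holds $k$ points on $s$ and none on other members of $\mathcal Y^\kappa$. Applied to the empty family, it gives one which holds none on any of them. By the Replay Theorem both are efficient on $F$, and only the second has $s$ in its row. This is a contradiction. □

The third condition below weakens efficiency in a different way. Running times may exceed $\kappa$ and may vary with the function, provided they are shared and permutation invariant.

**Theorem (Threshold).** *For infinite $\mathcal X$, the following are equivalent.*

1. $|\mathcal Y|<|\mathcal X|$.
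2. *For every closed $F$, all algorithms efficient on $F$ perform equally well on $F$.*
3. *Whenever $D(\mathcal A(f))=D(\mathcal B(\sigma f))$ for all $f\in\mathcal Y^{\mathcal X}$ and all $\sigma$, the algorithms $\mathcal A$ and $\mathcal B$ perform equally well on every closed set.*

Proof: Assume (1). By Lemma 2 every $F$ is extensible, which gives (2).

For (3), let $\tau(f)$ be the common running time, so that $\tau(\sigma f)=\tau(f)$. Call a sequence $s$ *terminal* if it has a 0-extension $h$ with $\tau(h)=D(s)$. Every $\mathcal A(f)_y$ is terminal.

The replay of a terminal $s$ is total. Otherwise it uses up $s$ and holds $k>0$ points. By Lemma 2, $h$ is a $k$-extension of $s$. Lemma 1 then gives a permutation $f$ of $h$ with $\tau(f)>D(s)=\tau(h)$, which is impossible.

It follows that no proper initial segment of $\mathcal A(f)_y$ is terminal. Conversely, let $s$ be terminal with no terminal proper initial segment. Its replay is total, so some initial segment of $s$ has the form $\mathcal A(f)_y$. That segment is terminal and therefore equals $s$. The performance sequences of $\mathcal A$ are thus exactly the minimal terminal sequences, and the same is true of $\mathcal B$. Finally, $\mathcal A(f)_y=\mathcal B(h)_y$ implies that $h$ is a permutation of $f$ (Lemma 1). Hence the rows agree on every closed set.

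Now suppose (1) fails. Choose $\mathcal Y_0\subset\mathcal Y$ and a bijection $s_0:\kappa\to\mathcal Y_0$. For $\alpha<\kappa$, let $O_\alpha$ consist of those $s\in\mathcal Y^\kappa$ for which $\alpha$ is the first step at which $s$ repeats a value or leaves $\mathcal Y_0$. The sets $O_\alpha$ and $\{s_0\}$ are pairwise disjoint safety sets. Obtain $\mathcal A$ from the Holding Theorem using the $O_\alpha$, and obtain $\mathcal B$ using the $O_\alpha$ together with $\{s_0\}$.

Run either algorithm on any $f$, and let $t$ be the first $\kappa$ values. If no point is held on $t$, then $t$ lies in no $O_\alpha$ and $f$ is a 0-extension of $t$, so $f$ is an injection into $\mathcal Y_0$. Otherwise exactly one point is held, and $f$ is a 1-extension of $s_0$ or of a member of some $O_\alpha$. Then $f$ is not an injection into $\mathcal Y_0$. Both algorithms therefore have running time
$$\tau(f)=\begin{cases}\kappa&\text{if $f$ is an injection into }\mathcal Y_0\\ \kappa+1&\text{otherwise.}\end{cases}$$
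They satisfy the hypothesis of (3), and both are efficient on the closed set $F$ of bijections $\mathcal X\to\mathcal Y_0$. Yet $s_0\in R_F(\mathcal A)\setminus R_F(\mathcal B)$, so (2) and (3) both fail. □

## 5 Free Lunch

We begin with the example of the introduction. Let $\mathcal X=\mathbb N$, let $\mathcal Y=(0,1)$, and let $P$ be the closed set of functions with $\sum_x f(x)=1$. The cost left unpaid by the first $n$ terms of $s$ is
$$r_n(s)=1-\sum_{i<n}s(i),$$
and larger is better. Write $r_n(\mathcal A,f)$ for $r_n(\mathcal A(f)_y)$.

**Definition:** A *rate* is a nonincreasing sequence of positive reals which starts at 1 and tends to 0. A sequence $u$ *exceeds* $\rho$ if $u_n>\rho_n$ for infinitely many $n$. The *dominating number* $\mathfrak d$ is the least size of a family in $\mathbb N^{\mathbb N}$ such that every element of $\mathbb N^{\mathbb N}$ is eventually bounded by some member of the family.

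It is standard that $\aleph_1\le\mathfrak d\le2^{\aleph_0}$ (Blass, 2010). The proof of the next theorem adapts the classical correspondence between compact and bounded subsets of $\mathbb N^{\mathbb N}$.

**Theorem (Free Lunch).**

1. *If $\mathcal A$ is efficient and $\rho$ is a rate, then some $f\in P$ has $r_n(\mathcal A,f)\le\rho_n$ for all $n$.*
2. *For each rate $\rho$ there is an algorithm $\mathcal A_\rho$, efficient on $P$, such that $r(\mathcal A_\rho,f)$ exceeds $\rho$ for every $f\in P$.*
3. *For each $\mathcal A$ efficient on $P$ there is a rate $\rho$ with the following property. If a rate $u$ exceeds $\rho$, then some $f\in P$ has $u_n/4\le r_n(\mathcal A,f)\le u_n$ for all $n$.*
4. *The least number of algorithms efficient on $P$ whose rows on $P$ have empty intersection is $\mathfrak d$.*

Proof: Call $\ell:\mathbb N\to\mathbb N$ a *level function* if it is nondecreasing and $\ell(0)=0$. Let $s^\ell\in\mathcal Y^\omega$ be determined by the strictly decreasing sequence
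$$r_n(s^\ell)=2^{-\ell(n)-1}(1+2^{-n}).$$
If $\ell$ is unbounded, then $s^\ell$ has sum 1, so $0\in K_P(s^\ell)$. If $\ell$ is bounded, then the sum falls short of 1. The shortfall can be split into any finite or countably infinite number of positive parts, so $K_P(s^\ell)$ contains every $k$ with $1\le k\le\omega$. For a rate $u$, the level function $\ell_u(n)=\lceil\log_2(1/u_n)\rceil$ is unbounded, and
$$u_n/4\le r_n(s^{\ell_u})\le u_n. \tag{$*$}$$

For the first assertion, an efficient algorithm holds no point on any member of $\mathcal Y^\omega$ (apply the Replay Theorem to $\mathcal Y^{\mathcal X}$). Its row on $P$ therefore contains $s^{\ell_\rho}$, and $(*)$ applies.

For the second, let $\mathcal A_\rho$ sample at step $n$ the least unsampled point if $r_n>\rho_n$, and the second least otherwise. On infinite traces it takes the least. Let $f\in P$. If the first alternative occurred only finitely often, some point $p$ would stay unsampled at all finite steps. Then $r_n\ge f(p)>\rho_n$ for all large $n$, a contradiction. So $r$ exceeds $\rho$. Since the least unsampled point is taken infinitely often, the running time is $\omega$.

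For the third, fix $k$. The first $N$ steps of the replay of $s^\ell$ depend only on $\ell(0),\dots,\ell(N)$. Consider the tree of those segments $\langle\ell(0),\dots,\ell(N)\rangle$ with values at most $k$ for which these steps miss a point of $\{0,\dots,k\}$. It is finitely branching. An infinite branch would be a bounded $\ell$ with $H_{\mathcal A}(s^\ell)\ne\emptyset$, which the Replay Theorem forbids. By König's lemma the tree is finite.

Choose $M(k)$ greater than every $N$ occurring in this tree, with $M$ strictly increasing. If $\ell(M(k))\le k$, then the replay of $s^\ell$ samples $0,\dots,k$. Consequently
$$\ell\text{ unbounded and }\ell(M(k))\le k\text{ for infinitely many }k\ \Longrightarrow\ s^\ell\in R_P(\mathcal A). \tag{$**$}$$
Define the rate $\rho^M$ by $\rho^M_n=2^{-k}$ for $M(k)\le n<M(k+1)$, and $\rho^M_n=1$ for $n<M(0)$. If a rate $u$ exceeds $\rho^M$, then by monotonicity $u_{M(k)}>2^{-k}$ for infinitely many $k$. For these $k$ we have $\ell_u(M(k))\le k$. Now apply $(**)$ and $(*)$.

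For the fourth, take fewer than $\mathfrak d$ algorithms efficient on $P$, with corresponding functions $M_i$. There is a strictly increasing $h$ such that, for each $i$, $h(k)>M_i(k)$ infinitely often. The level function $\ell(n)=\min\{k:n\le h(k)\}$ satisfies the hypothesis of $(**)$ for every $i$, so $s^\ell$ lies in every row.

On the other hand, let $M$ range over a dominating family of $\mathfrak d$ strictly increasing functions. If $s$ has sum 1, then some such $M$ has $r_{M(k)}(s)\le2^{-k}$ for all large $k$. Then $r(s)$ does not exceed $\rho^M$, so $s\notin R_P(\mathcal A_{\rho^M})$. □

In particular, for every rate $\rho$ the performance measure
$$\mu_P(\mathcal A)=\inf_{f\in P}\ \limsup_{n\to\infty}\frac{r_n(\mathcal A,f)}{\rho_n}$$
is 0 for every efficient algorithm (apply the first assertion to $\rho^2$), and is $\infty$ for $\mathcal A_{\sqrt\rho}$. The third assertion is the matching bound. Suppose a property of rates is preserved under pointwise increase, and some algorithm efficient on $P$ guarantees it for all $f\in P$. Then every rate exceeding a suitable $\rho$ has the property, so $\mathcal A_\rho$ guarantees it too.

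A free lunch also exists for the best value found so far, on the permutations of a single function. Let $\mathcal X=\mathcal Y=\mathbb N$, and let $F$ be the set of bijections. The *lead* of a performance sequence $s$ over the worst possible one is
$$L_n=\max_{i\le n}s(i)-n.$$
Every efficient algorithm has $\langle0,1,2,\dots\rangle$ in its row, so it can guarantee no lead at all.

**Theorem (Lead).** *Let $F$ be the set of bijections of $\mathbb N$, and let $\gamma:\mathbb N\to\mathbb N$. Some algorithm efficient on $F$ achieves $L_n>\gamma(n)$ infinitely often on every $f\in F$ if and only if $\liminf\gamma<\infty$.*

Proof: Suppose $\gamma\le c$ on an infinite set $N$, where $c\in\mathbb N$. At step $n+1$, sample the least unsampled point if $n\in N$ and $L_n>c$. At every other finite step, sample the $(c+2)$-th least. On infinite traces take the least.

If the first alternative occurred only finitely often on $f\in F$, then $c+1$ points would stay unsampled at all finite steps. Once $n$ is larger than their values, the maximum seen bounds $n+c+2$ distinct natural numbers, so $L_n>c$. This is a contradiction. Hence the first alternative occurs infinitely often, which gives both the lead and efficiency on $F$.

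Suppose instead that $\gamma\to\infty$, and let $\mathcal A$ be any algorithm. Choose $n_0<n_1<\cdots$ with $\gamma(n)>j$ for all $n\ge n_j$. We build $f$ while running $\mathcal A$. Just before step $n_j$, give point $j$ the least unused value, unless it already has a value. Treat each sampled point in the same way. The result is a bijection. After step $n$, the values used form an initial segment of $\mathbb N$ of size at most $n+1+\gamma(n)$. Hence $L_n\le\gamma(n)$ for all $n$. □

We return to arbitrary $\mathcal X$ and $\mathcal Y$. An algorithm guarantees a property of performance sequences when everything in its row has the property. Several guarantees can therefore be met at once if the intersection of the corresponding rows is again a row. Recall that $\kappa$ is a *strong limit* if $2^\lambda<\kappa$ for all cardinals $\lambda<\kappa$.

**Theorem (Merging).** *Let $\kappa$ be regular or a strong limit, and let $F$ be closed. If the algorithms $\mathcal A_i$ ($i\in I$) are efficient on $F$, where $1\le|I|\le\kappa$, then some $\mathcal A$ efficient on $F$ satisfies*
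$$R_F(\mathcal A)=\bigcap_{i\in I}R_F(\mathcal A_i).$$

Proof: List $I\times\mathcal X$ as $(i_\xi,x_\xi)$ for $\xi<\kappa$. Let $C_\xi$ be the safety set of $s\in\mathcal Y^\kappa$ on which $\mathcal A_{i_\xi}$ holds $x_\xi$. For $s\notin C_\xi$, let $t_\xi(s)<\kappa$ be the step at which that algorithm samples $x_\xi$. We first partition $\bigcup_\xi C_\xi$ into at most $\kappa$ safety sets, each contained in some $C_\xi$. Let $C'_\xi=C_\xi\setminus\bigcup_{\eta<\xi}C_\eta$.

Case 1: $\kappa$ is regular. Divide $C'_\xi$ according to the value of
$$\beta=\sup_{\eta<\xi}\,(t_\eta(s)+1)<\kappa.$$
Whether all these $t_\eta(s)$ are defined and produce a given $\beta$ depends only on $\pi_\beta(s)$. Each part is thus the intersection of $C_\xi$ with a safety set.

Case 2: $\kappa$ is a singular strong limit. Fix an increasing sequence $(\kappa_\nu)_{\nu<\lambda}$ cofinal in $\kappa$, with $\lambda<\kappa$. Divide $C'_\xi$ according to the function
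$$d:\xi\to\lambda,\qquad d(\eta)=\min\{\nu:t_\eta(s)<\kappa_\nu\}.$$
For fixed $d$ and $\eta$, whether $t_\eta(s)$ is defined and produces $d(\eta)$ depends only on $\pi_{\kappa_{d(\eta)}}(s)$. Each part is thus an intersection of safety sets. For each $\xi$ there are at most $2^{\max(|\lambda|,|\xi|)}<\kappa$ parts.

In either case there are at most $\kappa$ parts in all. For a part $E\subset C'_\xi$, write $\mathcal A_E$ for $\mathcal A_{i_\xi}$. Apply the Holding Theorem to the safety sets
$$\{s\in E: x\in H_{\mathcal A_E}(s)\},$$
indexed by pairs $(E,x)$ with $x\in\mathcal X$. If $s$ lies in a part $E$, the resulting algorithm has $|H_{\mathcal A}(s)|=|H_{\mathcal A_E}(s)|$. That number is nonzero, so it is not in $K_F(s)$. If $s$ lies in no part, then neither $\mathcal A$ nor any $\mathcal A_i$ holds a point on $s$. The Replay Theorem gives both conclusions. □

Under the generalized continuum hypothesis (GCH), every infinite cardinal is regular or a strong limit. Nevertheless the assumption on $\kappa$ cannot be removed in ZFC. To show this we use three known facts about the Cantor space $Z=2^\omega$.

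- A partition of $Z$ into fewer than $\mathfrak d$ nonempty compact sets is countable. (An uncountable one yields a partition of $\mathbb N^{\mathbb N}$ into equally many compact sets; see Miller, 1980, and Brian, 2024.)
- An analytic set, and in particular a compact subset of $Z$, is countable or has cardinality $2^{\aleph_0}$ (Kechris, 1995, §29).
- If $Q\subset Z^2$ is compact, then the set of $b$ for which $Q\cap(Z\times\{b\})$ is uncountable is analytic (Mazurkiewicz and Sierpiński; see Kechris, 1995, §29).

The final count in the next proof is in the manner of Sierpiński's theorem on decompositions of the plane.

**Lemma 3.** *Assume $\aleph_2<\mathfrak d$, and let $V,W\subset Z$ have cardinalities $\aleph_1$ and $\aleph_2$ respectively. Then*
$$U=(V\times Z)\cup(Z\times W)$$
*has no partition into fewer than $\mathfrak d$ compact sets.*

Proof: Suppose it has one. By the first fact, each line $\{a\}\times Z$ with $a\in V$, and each line $Z\times\{b\}$ with $b\in W$, meets only countably many parts. For a part $Q$, let $W_Q$ be the set of $b$ such that $Q\cap(Z\times\{b\})$ is uncountable.

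If $b\notin W$, that intersection is a compact subset of $V\times\{b\}$. It has cardinality at most $\aleph_1<2^{\aleph_0}$, so it is countable. Thus $W_Q\subset W$. Being analytic and of cardinality at most $\aleph_2<2^{\aleph_0}$, the set $W_Q$ is countable.

At most $\aleph_1$ parts meet $V\times Z$. Choose $b\in W$ outside $W_Q$ for all these parts $Q$. They cover $V\times\{b\}$. Only countably many of them meet $Z\times\{b\}$, and each does so in a countable set. Hence $V$ is countable, a contradiction. □

**Theorem (Non-Merging).** *Suppose $\kappa$ is uncountable and has cofinality $\omega$, that $\kappa<\mathfrak d$, and that $|\mathcal Y|\ge\kappa$. There are a closed set $F$ and algorithms $\mathcal A,\mathcal B$ efficient on $F$ such that no algorithm $\mathcal C$ efficient on $F$ satisfies*
$$R_F(\mathcal C)\subset R_F(\mathcal A)\cap R_F(\mathcal B).$$

Proof: Since $\aleph_2<\kappa<\mathfrak d$, we can take $V,W,U$ as in Lemma 3. We may assume $\kappa\times\{0,1\}^2\subset\mathcal Y$. Let $\kappa_0=0$, and let $\kappa_1<\kappa_2<\cdots$ be infinite cardinals with supremum $\kappa$. For $z=(a,b)\in Z^2$, define an injective sequence by
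$$s_z(\alpha)=(\alpha,a(n),b(n))\qquad\text{for }\kappa_n\le\alpha<\kappa_{n+1}.$$
Let $F$ consist of all functions except the 1-extensions of the sequences $s_z$ with $z\in U$. This set is closed.

Suppose $f$ is both a 1-extension of $s_z$ and a $k$-extension of $s_{z'}$. Then $f$ takes at most one value outside the range of $s_z$. If $z'\ne z$, then $s_{z'}$ takes infinitely many such values, so $z'=z$. Any injection $e$ with $s_z=f\circ e$ selects exactly one point from each fiber over the range of $s_z$, and none from other fibers. The number of points omitted is therefore independent of $e$, so $k=1$. It follows that $K_F(s_z)$ contains every cardinal $k\le\kappa$, except that it lacks 1 when $z\in U$.

If $Q\subset Z^2$ is compact, then $\{s_z:z\in Q\}$ is a safety set. Indeed, a sequence whose proper initial segments all extend to members of this set equals $s_z$ for some $z$ in the topological closure of $Q$. Use the Holding Theorem to obtain $\mathcal A$ from the disjoint lines $\{a\}\times Z$ with $a\in V$, and $\mathcal B$ from the disjoint lines $Z\times\{b\}$ with $b\in W$. Each holds at most one point, and holds one only on sequences $s_z$ with $z\in U$. By the Replay Theorem both are efficient on $F$, and no $s_z$ with $z\in U$ lies in both rows.

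Suppose $\mathcal C$ exists. By the Replay Theorem it holds no point on $s_z$ when $z\notin U$. When $z\in U$, it holds at most one point because it is efficient on $F$, and at least one because $s_z\notin R_F(\mathcal C)$. The nonempty sets among
$$Q_x=\{z\in Z^2:x\in H_{\mathcal C}(s_z)\},\qquad x\in\mathcal X,$$
therefore partition $U$. Each $Q_x$ is compact, because sampling $x$ before step $\kappa_n$ depends only on the first $n$ coordinates of $a$ and $b$. There are at most $\kappa<\mathfrak d$ of these sets, contradicting Lemma 3. □

**Theorem (Independence).** *If ZFC is consistent, it neither proves nor refutes the following statement. When $|\mathcal X|=|\mathcal Y|=\aleph_\omega$ and $F$ is closed, the intersection of the rows of any two algorithms efficient on $F$ is the row of an algorithm efficient on $F$.*

Proof: Under GCH, $\aleph_\omega$ is a strong limit and the Merging Theorem applies. Adding $\aleph_{\omega+1}$ Cohen reals to a model of GCH makes $\mathfrak d=\aleph_{\omega+1}$ (Blass, 2010), and then the Non-Merging Theorem applies. □

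## 6 Discussion

When the co-domain is smaller than the domain, the efficiency hypothesis of set-theoretic NFL can be relativized to the benchmark, or replaced by a common permutation invariant running time. When it is not smaller, as for functions $\mathbb N\to\mathbb Z$ or $\mathbb R\to\mathbb R$, neither change is valid in general.

The reason is that an algorithm may hold back a point for as long as its performance is poor. The poor sequence does not disappear. It becomes the beginning of a longer run on a function with an extra value, and closure under permutation does not require $F$ to contain that function. On a countable domain this involves nothing nonconstructive: on finite traces of rational values, $\mathcal A_\rho$ with $\rho_n=1/(n+1)$ is an ordinary program.

The bound $|I|\le\kappa$ in the Merging Theorem cannot be raised in ZFC for $\kappa=\omega$. Under the continuum hypothesis $\mathfrak d=\aleph_1$, and the Free Lunch Theorem then gives $\aleph_1$ algorithms whose rows have nothing in common.

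The Non-Merging Theorem rests on the difference between covering a set and partitioning it. Brian (2021) found a related difference for Polish subspaces of completely metrizable spaces. It also begins at $\aleph_\omega$, but unlike ours it requires large cardinals.

Two questions remain. We have not decided merging for singular $\kappa$ which are not strong limits and which either have uncountable cofinality or are at least $\mathfrak d$. Nor do we know whether it is consistent for two algorithms efficient on a nonempty closed set to have disjoint rows on it. The Merging Theorem excludes this under GCH.
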